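# POLYADIC APPROXIMATION WITH AN ORTHONORMAL FACTOR: THE EXACT MAXIMAL NUMBER OF TERMS FOR LARGE, ROUGHLY BALANCED COMPLEX FORMATS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex tensor always has a best approximation by a polyadic decomposition in which one factor matrix has orthonormal columns. We determine how many terms this approximation can need. Let the unconstrained dimensions $I_1,\dots,I_d$, $d\ge2$, be sufficiently large with bounded ratios, and let the constrained dimension exceed $R^*=\prod_nI_n^2-2\sum_n(I_n^2-1)-1$. First, if a tensor has no exact decomposition, then using more than $R^*$ terms never reduces the error. Second, on a nonempty open set of such tensors all $R^*$ terms are needed. Third, the maximal number of terms in a shortest exact decomposition is $R^*$ or $R^*+1$. In the same formats, the maximal length of a separable quantum state on the boundary of the separable set is exactly $R^*$.

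**Key words.** higher-order tensor, polyadic decomposition, orthogonality, low-rank approximation, maximal rank, separable state, Carathéodory number.

## 1. Introduction.

Let $N\ge3$ and $d=N-1$. A Polyadic Decomposition (PD) of a tensor $\mathcal X\in\mathbb C^{I_1\times\cdots\times I_N}$ is an expression

$$\mathcal X=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)}.\tag{1.1}$$

We call it *semi-unitary* if the vectors $\mathbf a_r^{(N)}$ are orthonormal, so that $R\le I_N$. Zero terms are allowed. The least possible $R$ is the *semi-unitary rank* of $\mathcal X$. Some tensors have no semi-unitary PD at all, and we call them *nondecomposable*. Let $\epsilon_R(\mathcal X)$ be the Frobenius distance from $\mathcal X$ to the tensors that have a semi-unitary PD with $R$ terms.

The constraint models uncorrelated sources, and it guarantees that the distance $\epsilon_R$ is attained [8, 12]. Without the constraint, the error vanishes once $R=I_1\cdots I_d$. With it, the error may keep decreasing long after this point. This paper determines where the decrease must stop. Put

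$$D=\prod_{n=1}^dI_n^2,\qquad g=2\sum_{n=1}^d(I_n^2-1),\qquad R^*=D-g-1.$$

**THEOREM 1.1.** *For every $N\ge3$ and $\Lambda\ge1$ there is an $I_0$ with the following property. Assume that*

$$I_0\le I_m\le\Lambda I_n\quad(1\le m,n\le d)\tag{1.2}$$

*and that $I_N>R^*$. Then:*

*(i) every nondecomposable $\mathcal X$ satisfies $\epsilon_R(\mathcal X)=\epsilon_{R^*}(\mathcal X)$ for $R^*\le R\le I_N$;*

*(ii) on a nonempty open set of nondecomposable tensors, $\epsilon_{R^*-1}(\mathcal X)>\epsilon_{R^*}(\mathcal X)$;*

*(iii) the largest semi-unitary rank of a decomposable tensor is $R^*$ or $R^*+1$.*

For third-order tensors, $R^*=(I_1^2-2)(I_2^2-2)-1$. We do not decide between the two values in (iii), and we do not compute $I_0$.

The uniqueness proof of Sørensen, De Lathauwer, Comon, Icart and Deneire [12] removes the orthonormal factor by passing to a Gram matrix. That matrix is what quantum information theory calls a separable state, and the semi-unitary rank is its *length*. Carathéodory's theorem bounds the length by $D$; see [13], and [14] for a recent account. DiVincenzo, Terhal and Thapliyal [5] asked how large the length can be. Counting parameters gives the lower bound $D/(1+2\sum_n(I_n-1))$ [2, 10]. Chen and Đoković [3] report that the maximum is known only when $I_1\cdots I_d\le6$. For $I_1=I_2=I$ and $d=2$, these bounds are about $I^3/4$ and $I^4$. Theorem 1.1 gives $I^4-4I^2+3$ or $I^4-4I^2+4$ for large $I$.

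Lower bounds on Carathéodory numbers commonly come from nonnegative polynomials with finitely many zeros. Di Dio and Kummer [4] use sums of squares of complete intersections to obtain the leading term for moment problems in many variables. See [9] for recent work on completely positive matrices. We also start from a complete intersection. To reach the exact value, we deform it until its zeros admit no relations except those forced by changes of basis in the $d$ modes. These changes of basis account for the number $g$.

Section 2 reduces Theorem 1.1 to two statements about a convex cone. Section 3 proves the upper bound. Section 4 collects properties of generic multi-affine equations. Section 5 constructs the nonnegative polynomial, and section 6 counts the relations among its zeros. Section 7 concludes.

**Notation.** A *product vector* is a nonzero vector $\mathbf z=x_1\otimes\cdots\otimes x_d$ with $x_n\in\mathbb C^{I_n}$, and $\mathbf z\mathbf z^H$ is an *atom*. The atoms generate a closed cone $\mathcal K$, which spans the $D$-dimensional real space of Hermitian matrices. The *length* of $Y\in\mathcal K$ is the least number of atoms with sum $Y$. A *form* is a real linear functional on Hermitian matrices. We identify it with the polynomial in $x_n,\bar x_n$ obtained by evaluating it at atoms. Its zeros are counted up to scaling. *Generic* means outside a set of measure zero.

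## 2. Reduction to a Cone of Hermitian Matrices.

Let $\mathbf X\in\mathbb C^{I_1\cdots I_d\times I_N}$ be the matrix representation of $\mathcal X$. Then (1.1) reads $\mathbf X=\mathbf Z\mathbf A^{(N)T}$, where the nonzero columns of $\mathbf Z$ are product vectors.

**LEMMA 2.1.** *For $R\le I_N$, the tensor $\mathcal X$ has a semi-unitary PD with $R$ terms if and only if $\mathbf X\mathbf X^H$ lies in $\mathcal K$ and has length at most $R$.*

*Proof.* A semi-unitary PD gives $\mathbf X\mathbf X^H=\mathbf Z\mathbf Z^H$. Conversely, pad $\mathbf Z$ with zero columns to the size of $\mathbf X$. Two matrices of the same size with the same Gram matrix differ by a unitary right factor. □

Put $\mu=\min_n2(I_n-1)D/I_n^2$.

**THEOREM 2.2.** *If $\mu\ge2g+2$, then every boundary point of $\mathcal K$ has length at most $D-g-1$, and every point of $\mathcal K$ has length at most $D-g$.*

**THEOREM 2.3.** *If (1.2) holds and $I_0$ is large enough, then there is a form $W$, nonnegative on $\mathcal K$, with finitely many zeros whose atoms span a space of dimension $D-g-1$.*

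The hypothesis of Theorem 2.2 follows from (1.2) for large $I_0$.

*Proof of Theorem 1.1.* The face $\mathcal K\cap\ker W$ is generated by finitely many atoms and has dimension $R^*$. A point $Y$ of this face that avoids all spans of fewer than $R^*$ of these atoms has length $R^*$. Together with Theorem 2.2 and Lemma 2.1, this proves (iii).

Since $I_N>R^*$, the decomposable tensors are exactly those with Gram matrix in $\mathcal K$. A nearest such tensor to a nondecomposable $\mathcal X$ has its Gram matrix on the boundary of $\mathcal K$, since otherwise it could be moved towards $\mathcal X$. This proves (i).

Choose $\mathcal X_0$ with Gram matrix $Y$, and put $\delta=\epsilon_{R^*-1}(\mathcal X_0)>0$. Every $\mathcal X$ at distance less than $\delta/2$ from $\mathcal X_0$ satisfies $\epsilon_{R^*}<\delta/2<\epsilon_{R^*-1}$.

It remains to find nondecomposable tensors in this ball. The Hermitian matrix representing $W$ is not positive semidefinite. Otherwise its rank $k$ would be at least $\sum_n(I_n-1)$, because the zero set is finite. The atoms of the zeros would then span at most $(\sqrt D-k)^2<R^*$ dimensions. Hence the quadratic function $W(\mathbf X\mathbf X^H)$, which vanishes at $\mathcal X_0$, is negative on an open subset of the ball. This proves (ii). □

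## 3. Upper Bound on the Number of Terms.

The real Lie algebra $\mathfrak g=\bigoplus_n\mathfrak{sl}(I_n,\mathbb C)$ has dimension $g$. Its exponentials act on product vectors, and hence on Hermitian matrices, and they preserve $\mathcal K$. Call $T=(T_n)\in\mathfrak g$ *elliptic* if every $T_n$ is diagonalizable with imaginary eigenvalues.

**LEMMA 3.1.** *(a) A nonzero elliptic $T$ has a kernel of dimension at most $D-\mu$ on the Hermitian matrices.*

*(b) Let $T$ be nonelliptic. Consider the atoms $Y$ for which $e^{-\lambda s}\exp(sT)Y$, $s\in\mathbb R$, is bounded for some real $\lambda$. These atoms span at most $D-\mu$ dimensions.*

*Proof.* For independent proper subspaces of $\mathbb C^I$, the squares of the dimensions sum to at most $(I-1)^2+1$.

(a) We count pairs of multi-indices with equal sums of eigenvalues. Choose $n$ with $T_n\ne0$ and fix the indices in the other modes. By the Cauchy–Schwarz inequality, the number of admissible pairs in mode $n$ is at most the sum of the squared multiplicities of $T_n$.

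(b) Compare the growth of $\prod_n\|\exp(sT_n)x_n\|$ as $s\to\pm\infty$. Boundedness forces each $x_n$ to be a sum of eigenvectors whose eigenvalues have the same real part. In a mode where $T_n$ is not elliptic, this confines $x_n$ to a union of independent proper subspaces. □

*Proof of Theorem 2.2.* We refine the usual proof of Carathéodory's theorem. Start with $F_0=\mathcal K$, $\mathfrak h_0=\mathfrak g$ and the given point $Y_0$.

If $Y_i$ is in the relative interior of the face $F_i$, subtract a multiple of an atom of $F_i$ to reach a relative boundary point $Y_{i+1}$. Otherwise put $Y_{i+1}=Y_i$ and call the step *free*. Choose a nonzero functional $W_i$ on $\operatorname{span}F_i$ that supports $F_i$ at $Y_{i+1}$, and set

$$F_{i+1}=F_i\cap\ker W_i,\qquad\mathfrak h_{i+1}=\{T\in\mathfrak h_i:W_i\circ T\in\mathbb RW_i\}.$$

By induction, $\exp\mathfrak h_i$ preserves $F_i$. We stop when $F_k=\{0\}$.

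For $Y\in F_{i+1}$ and $T\in\mathfrak h_i$, the function $W_i(\exp(sT)Y)$ has a minimum at $s=0$. So $W_i\circ T$ vanishes on $F_{i+1}$, and

$$e_i:=\dim F_i-\dim F_{i+1}\ge1+\dim\mathfrak h_i-\dim\mathfrak h_{i+1}.\tag{3.1}$$

The number of atoms used is $D-\omega$, where $\omega=\sum_i(e_i-1)+\#\{\text{free steps}\}$.

Suppose that step $i$ is not free, that $\operatorname{codim}F_i<\mu$, and that $\mathfrak h_i$ contains a nonelliptic $T$. Then we subtract an atom $A$ of $F_i$ that is not among those in Lemma 3.1(b). If $e_i\ge2$, the step contributes to $\omega$.

If $e_i=1$, then $W_i\circ T=\lambda W_i$ for some $\lambda$. The curve $Y_i-e^{-\lambda s}\exp(sT)A$ lies in $\operatorname{span}F_{i+1}$. Since the subtracted atom is unbounded, the curve leaves $F_{i+1}$. We slide $A$ along it, as in Fenchel's argument [6], until $Y_{i+1}$ is on the relative boundary of $F_{i+1}$. The next step is then free. Thus every atom chosen by this rule accounts for a separate unit of $\omega$.

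There are now three cases.

1. The codimension reaches $\mu$ while the preceding algebra still contains a nonelliptic element. Then $2\omega\ge\mu$, so $\omega\ge g+1$.
2. The algebra $\mathfrak h_k$ contains an elliptic $T\ne0$. The $W_i$ exhibit $k$ real eigenvalues of $T$, counted with multiplicity, and these must be zero. Lemma 3.1(a) gives $k\le D-\mu$, so again $\omega\ge g+1$.
3. The algebra $\mathfrak h_k$ is zero. Then (3.1) gives $\omega\ge g$. For a boundary point the first step is free, so $\omega\ge g+1$. □

## 4. Generic Multi-affine Equations.

A *shape* is a vector $p=(p_1,\dots,p_d)$ of integers $p_n\ge4$. Put $e=\sum_np_n$. Let $\mathcal A$ be the space of polynomials on $\mathbb C^e=\prod_n\mathbb C^{p_n}$ that are affine in each $x_n\in\mathbb C^{p_n}$. After homogenization these are the sections of $L=\mathcal O(1,\dots,1)$ on $\mathbb X=\prod_n\mathbb P^{p_n}$.

A generic system $\ell\in\mathcal A^e$ has a zero set $Z\subset\mathbb X$ of $M=e!/\prod_np_n!$ simple points, all in $\mathbb C^e$. The only elements of $\mathcal A$ that vanish on $Z$ are the combinations of the $\ell_j$. By the uniform position theorem, the monodromy group of $Z$ is the full symmetric group [1, Chapter III].

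Write $\mathcal R=\mathcal A|_Z$. The monomials that omit at least one mode are independent on $Z$, because the parts of degree $d$ of the $\ell_j$ are independent. We complete them to a basis $\mathcal B$ of $\mathcal R$ by monomials of degree $d$, which we call *top monomials*. For $s\in\mathcal A$, let $\operatorname{top}(s)$ be the component of $s|_Z$ along the top monomials.

For $h\in\mathcal A^e$, define a vector field on $Z$ by $\xi_h=(\partial\ell)^{-1}h$, where $\partial\ell$ is the Jacobian matrix. Let $\mathcal U\supset\mathcal R$ be spanned by $\mathcal R$ and the derivatives $\xi_hs$ with $h\in\mathcal A^e$ and $s\in\mathcal A$.

### 4.1. General position.

**LEMMA 4.1.** *(a) As $\ell$ varies in a small ball and the points of $Z$ are followed continuously, the spaces $\mathcal R$ span $\mathbb C^M$.*

*(b) Let finitely many rational functions of $(\ell,z)$ span a space $\mathcal V$ of functions on $Z$, of generic dimension $u$. If $M\ge u^2+u$, then for generic $\ell$ the evaluation of $\mathcal V\otimes\overline{\mathcal V}$ on any $u^2$ points of $Z$ is injective.*

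*Proof.* (a) By analytic continuation, the span is invariant under all permutations. It contains the constants and a nonconstant function.

(b) By monodromy, evaluation of $\mathcal V$ on any $u$ points is injective. The space of systems with $u^2$ ordered zeros is connected. The determinant in question is the restriction to the diagonal of a function on two copies of this space, holomorphic in the first and antiholomorphic in the second. It suffices to show that this function is not identically zero.

Choose pairs of zeros one at a time, without repeating a zero in either copy. At least $u$ zeros remain in each copy, so the tensor products of their evaluation vectors span all $u^2$ dimensions. Some new pair therefore increases the rank. □

### 4.2. Rigidity.

An *affine field* is a vector field $\alpha=(\alpha_1(x_1),\dots,\alpha_d(x_d))$ in which each $\alpha_n$ is affine.

**LEMMA 4.2.** *Let $\ell$ be generic, and suppose that $\xi_hs\in\mathcal R$ for all $s\in\mathcal A$. Then $\xi_h$ is the restriction of an affine field $\alpha$. If $h$ does not depend on $x_n$, then $\alpha_m=0$ for $m\ne n$, and $\alpha_n=\varepsilon x_n+\mathrm{const}$ with a scalar $\varepsilon$. In particular, if $h$ is independent of two modes, then $\xi_h=0$.*

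*Proof.* Let $E=H^0(L)^*$. Let $\mathcal D$ be the bundle of tangent spaces to the cone over $\mathbb X$, twisted by $L$. There are exact sequences of vector bundles

$$0\to\mathcal O\to\mathcal D\to T_{\mathbb X}\to0,\qquad0\to\mathcal D\to E\otimes L\to\mathcal C\to0.$$

Lifting $s\mapsto\xi_hs$ to an endomorphism of $\mathcal A$ gives a section $\sigma$ of $E\otimes L$ whose image in $\mathcal C$ vanishes on $Z$.

The cohomology of $\mathcal O(j)$ and $T(j)$ on projective spaces [11, Chapter I] and the Künneth formula give

$$H^j(L^{-j})=H^j(\mathcal D\otimes L^{-j})=0\qquad(1\le j\le e-1).$$

Indeed, the $n$th summand of $T_{\mathbb X}\otimes L^{-j}$ has cohomology only in degree $e$, or in degree $e-1$ when $j=p_n+1<e-1$.

Next, the map $H^e(\mathcal D\otimes L^{-e})\to H^e(E\otimes L^{1-e})$ is injective. Put $L'=L^{e-1}\otimes K_{\mathbb X}$, which is ample. The Serre dual map is

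$$H^0(L)\otimes H^0(L')\to H^0(\mathcal D^*\otimes L\otimes L'),$$

and it multiplies the first jet of the first factor by the second factor. It is surjective for two reasons. Multiplication onto $H^0(L\otimes L')$ is surjective. Moreover, $H^0(\Omega_{\mathbb X}\otimes L\otimes L')$ is spanned by monomial multiples of $x_{n,i}\,dx_{n,j}-x_{n,j}\,dx_{n,i}$, and these are the images of $x_{n,j}u\otimes x_{n,i}v-x_{n,i}u\otimes x_{n,j}v$.

It follows that $H^{j-1}(\mathcal C\otimes L^{-j})=0$ for $2\le j\le e$, and that $E$ maps onto $H^0(\mathcal C\otimes L^{-1})$. The Koszul resolution of $Z$ now gives vectors $v_j\in E$ such that $\sigma-\sum_j\ell_jv_j$ is a section of $\mathcal D$. Such a section comes from $\bigoplus_n\mathfrak{gl}(p_n+1)$. Since $\xi_h1=0$ and affine functions are independent on $Z$, it is an affine field.

Now let $h$ be independent of $x_n$. We have $(\partial\ell)\alpha=h+C\ell$ for a constant matrix $C$. Let $\ell'$ be the part of $\ell$ that is linear in $x_n$, and let $\alpha'$ be $\alpha$ with the constant term of $\alpha_n$ removed. Then $(\partial\ell')\alpha'=C\ell'$. We claim that this linear system in $(\alpha',C)$ has only the solutions given by scaling $x_n$.

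By semicontinuity, it suffices to check one $\ell'$. On $\mathbb P^{p_n-1}\times\prod_{m\ne n}\mathbb P^{p_m}$, take $e-1$ generic equations and one further independent equation vanishing at $\max_mp_m+2$ of their zeros. The flow of $\alpha'$ fixes every point of the resulting finite set. The set projects onto a set containing a projective frame in each factor, which proves the claim. □

## 5. Construction of the Nonnegative Form.

We split the variables into many small blocks and impose a generic system on each block. A few further equations couple the blocks. They will be nearly satisfied only by configurations that we select in advance.

### 5.1. Blocks and families.

We may assume that $\Lambda$ is an integer. Fix a large integer $q$, depending on $d$ and $\Lambda$. Consider the $2d$ shapes

$$v_n=q(\mathbf 1+2d\Lambda\,\mathbf e_n),\qquad v_1+\mathbf e_n\qquad(1\le n\le d),$$

and the shape $q\mathbf 1$. Let $J$ be the largest value of $\dim\mathcal A$ for these shapes. We use $2J$ *families* $f$ of blocks for each of the first $2d$ shapes. We also use one *selector* block, with index $0$ and shape $q\mathbf 1$.

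For each shape, $M\ge2^q$. In contrast, $J$, the number of families and $\dim\mathcal U$ are polynomially bounded in $q$. For large $q$, Lemma 4.1(b) therefore applies to $\mathcal U$, and also to the span $\mathcal U^{(2)}$ of products of two of its elements.

Put $t=I_1$. The family shapes $p^f$ generate $\mathbb Z^d$, and their cone contains all directions allowed by (1.2) in its interior. For large $t$ we can therefore write

$$(I_1,\dots,I_d)=\mathbf 1+q\mathbf 1+\sum_ft_fp^f,$$

with integers $t_f$ such that $t_f/t$ is bounded above and bounded away from zero. Family $f$ has $t_f$ blocks.

Accordingly, split $x_n=(x_{n,0},(x_n^b)_b)$. We work in the chart $x_{1,0}=\cdots=x_{d,0}=1$, homogenizing when necessary, and write $z^b=(x_1^b,\dots,x_d^b)$.

For the selector and for each family, choose $\ell^f\in\mathcal A^e$ and $s^f\in\mathcal A^J$. For the families, subtract a constant so that $s^f$ has mean zero on $Z_f$. Put

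$$S=s^0(z^0)+\sum_f\sum_{b\in f}s^f(z^b),\qquad s^f_\gamma=\sum_{i=1}^J\gamma_is_i^f\quad(\gamma\in\mathbb C^J).$$

The following properties hold generically.

- **(G1)** For each block, the $s_\gamma$ span $\mathcal A$ modulo constants.
- **(G2)** The vectors $(\operatorname{top}s^f_\gamma)_f$, with $f$ running over the families, form a $J$-dimensional space. Multiplying the $f$th component by $\varepsilon_f$ preserves this space only if all $\varepsilon_f$ are equal.

For (G2), it suffices by semicontinuity to use one top monomial per family, with generic coefficients.

A *configuration* is a point at which every $z^b$ is a zero of its system. We call this zero the *type* of the block. The value of $S$ depends only on the selector type $z$ and on the *histogram* $\nu$, which counts the types in each family. We write it as $S(z,\nu)$.

### 5.2. Prescribing the small values of $S$.

Differences of histograms lie in a lattice $\mathbb Z^K$, where $K=\sum_f(M_f-1)$. Let $\theta$ collect the parameters of the families. Then $S$ induces a real linear map $S_\theta:\mathbb R^K\to\mathbb C^J$. Our choice of families gives

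$$K\ge2J\max_f(M_f-1).\tag{5.1}$$

**LEMMA 5.1.** *Let $0\ne\omega\in\bigwedge^j\mathbb R^K$ and $a=\lceil2Jj/K\rceil$. The contraction of $\omega$ with some $a$ of the $2J$ real components of $S_\theta$ is not identically zero in $\theta$. Moreover, for generic $\theta$ the real row space of $S_\theta$ contains no nonzero integer vector.*

*Proof.* Suppose that all these contractions vanish. We may treat the coefficients of the $s^f$ and their conjugates as independent variables. We can thus take the $a$ functionals to be supported on $a$ different families. By Lemma 4.1(a) and multilinearity, $\omega$ is then annihilated by contraction with arbitrary functionals on any $a$ different families. But by (5.1), a nonzero coordinate of $\omega$ involves at least $a$ families. This is a contradiction.

If the second statement failed, then by analyticity one integer vector would lie in the row space for all generic $\theta$. By monodromy, so would its images under all permutations of each $Z_f$. For some $f$ these span at least $M_f-1>2J$ dimensions, which is impossible. □

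The case $j=K$ shows that $S_\theta$ is generically onto. Near a suitable parameter, choose $K-2J$ coordinates $\Delta'$ of $\Delta\in\mathbb R^K$ such that the map

$$\Phi_B(\theta)\Delta=\big(S_\theta\Delta/\rho_B,\ \Delta'/B\big),\qquad\rho_B=B^{1-K/(2J)},$$

is invertible. Its determinant does not depend on $B$.

We use the following form of a theorem of Kleinbock and Margulis [7, Proposition 3.4 and Theorem 5.2].

*Fix a finite-dimensional space of real-analytic functions near a point, a sufficiently small ball $\mathfrak B$ about that point, and $c>0$. There is an $\epsilon_0>0$ with the following property. Suppose that all minors of $\Phi(\theta)\in GL_K(\mathbb R)$ belong to the space, and that $\sup_{\mathfrak B}\|\Phi(\theta)\omega\|\ge c$ for all nonzero $\omega\in\bigwedge^j\mathbb Z^K$ and all $j$. Then, outside a set of measure at most $|\mathfrak B|/4$, the lattice $\Phi(\theta)\mathbb Z^K$ has no nonzero vector shorter than $\epsilon_0$.*

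This applies to $\Phi_B$ uniformly in $B\ge1$. Indeed, consider the coordinates of $\Phi_B\omega$ that involve at least $a$ components of $S_\theta$. They are the corresponding coordinates of $\Phi_1\omega$, multiplied by at least $B^{aK/(2J)-j}\ge1$. By Lemma 5.1, the supremum of the latter over $\mathfrak B$ is a norm on $\omega$.

Take $B=C_1t$, with $C_1$ so large that differences of histograms satisfy $\|\Delta'\|/B<\epsilon_0/2$. Fix a compact set of generic parameters that fills more than half of $\mathfrak B$. For each format, choose $\theta$ in this set such that

$$\|\Phi_B(\theta)\Delta\|\ge\epsilon_0\qquad(0\ne\Delta\in\mathbb Z^K).\tag{5.2}$$

It suffices to prove Theorem 2.3 along a subsequence of any sequence of formats with $t\to\infty$. We may therefore assume that $\theta$ converges to a generic limit and that $t_f/t\to\tau_f>0$. By Mahler's compactness criterion, we may also assume that the lattices in (5.2) have convergent bases. Fix generic limiting parameters for the selector.

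**LEMMA 5.2.** *Prescribe a point $v_z\in\mathbb C^J\times\mathbb R^{K-2J}$ for every $z\in Z_0$. There are selector parameters converging to the fixed ones, and integer vectors $\nu_z$ with family sums $t_f$, such that*

$$\big(S(z,\nu_z)/\rho_B,\ \nu_z'/B\big)\longrightarrow v_z\qquad\text{for all }z\in Z_0.$$

*Proof.* For each $z$, the points on the left form a translate of the lattice in (5.2). Let $(\ell^0,s^0)$ be uniformly distributed in a fixed small ball. We show that the $M_0$ translations become jointly equidistributed modulo the lattice.

Take a nonzero dual lattice vector $(a,a')$ with fixed coordinates in the dual basis. Then $\|a\|/\rho_B\to\infty$. Otherwise, along a subsequence, the nonzero integer functional

$$\Delta\longmapsto\operatorname{Re}(a^HS_\theta\Delta)/\rho_B+a'\cdot\Delta'/B$$

would be bounded, and its limit would lie in the row space of the limiting $S_\theta$. This contradicts Lemma 5.1.

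Hence, up to a constant phase, a nontrivial character of the translations equals

$$\exp\Big(2\pi i\operatorname{Re}\sum_z\lambda_z^Hs^0(z)\Big),\qquad\|(\lambda_z)_z\|\to\infty.$$

Along a subsequence, the direction of $(\lambda_z)_z$ converges. By Lemma 4.1(a), the limit direction defines a nonzero functional of $s^0$ for almost every $\ell^0$. The Riemann–Lebesgue lemma in $s^0$ and dominated convergence show that the mean of the character tends to zero.

Equidistribution follows from Weyl's criterion. Letting the ball shrink slowly proves the lemma. □

### 5.3. Invariant forms and their limits.

Let $\rho$ be a constant multiple of $\rho_B$, to be fixed below. Define

$$y^S=S/\rho,\qquad y^0=\ell^0(z^0)/\rho,\qquad y^b=t\,\ell^f(z^b)/\rho\quad(b\in f),$$

$$\|y\|^2=|y^S|^2+|y^0|^2+t^{-1}\sum_{b\ne0}|y^b|^2.$$

Write $\langle\cdot\rangle_f$ for the average over the blocks of family $f$.

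Let $\Gamma_0$ be the group of permutations of the blocks within their families. Mark $2d$ blocks in each family, and let $\Gamma\subset\Gamma_0$ fix the marked blocks. The selector and the marked blocks are called *single*. The following definitions are made for $\Gamma$. They apply to $\Gamma_0$ with the selector as the only single block.

A *factor* is either $\varphi\bar\varphi'(z^b)$ for a single block $b$, or an average $\langle\varphi\bar\varphi'\rangle_f$. Here $\varphi,\varphi'\in\mathcal B$ are not both $1$. A *product* is a product of factors, with at most one for each single block, in which each $x_n$ and each $\bar x_n$ occurs at most once.

By (G2), the equations

$$\sum_f\tau_f\langle s^f\rangle_f=0\tag{5.3}$$

can be solved for $J$ averages of top monomials. A product is *reduced* if it contains neither these averages nor their conjugates.

Let $\mathcal G(\Gamma)$ be the real space of formal expressions $G=G_0+\operatorname{Re}G_1+G_2$ of the following kind.

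- $G_0$ is a real-valued combination of reduced products.
- $G_1=\bar y^S\cdot h^S+\sum_{b\text{ single}}\bar y^b\cdot h^b+\sum_f\tau_f\langle\bar y\cdot h^f\rangle_f$.
- $G_2$ is a Hermitian form in $v=(y^S,(y^b)_{b\text{ single}},(\langle y\rangle_f)_f)$, plus $\sum_f\langle y^HC_fy\rangle_f$ with Hermitian matrices $C_f$.

The entries of $h^S$ are combinations of reduced holomorphic products. Each $h^b$ or $h^f$ is a sum $\sum_{\mathfrak m}h_{\mathfrak m}(z^b)\,\mathfrak m$ over reduced holomorphic products $\mathfrak m$. For $h^b$, the product $\mathfrak m$ has no factor from block $b$. The entries of $h_{\mathfrak m}$ are combinations of those elements of $\mathcal B$ that involve no mode of $\mathfrak m$.

Every $\Gamma$-invariant form is represented in $\mathcal G(\Gamma)$. To see this, use inclusion–exclusion to write orbit sums of monomials in terms of averages. Then expand in the basis of $\mathcal A$ consisting of $\mathcal B$ and the $\ell_j$, and remove the $J$ chosen averages by means of $S$. Terms with zero, one or two factors $\ell_j$, $S$ or their conjugates give $G_0$, $G_1$ and $G_2$, respectively. The dimension of $\mathcal G(\Gamma)$ is independent of $t$ and polynomially bounded in $q$.

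Each expression has a *limit function*, defined with the limiting parameters. Its variables are the types of the single blocks, a vector $\gamma\in\mathbb C^J$, and strictly positive probability vectors $w=(w_f)$ on the sets $Z_f$. Averages are taken with respect to $w$, and $w$ is required to satisfy (5.3). The uniform vectors do so. We substitute

$$\bar y^S=\gamma,\qquad\bar y^b_j=-(\xi_{\mathbf e_j}s_\gamma)(z^b).\tag{5.4}$$

We denote an expression and its limit function by the same letter.

Extend $\mathcal B$ to a basis of $\mathcal U$. Lemma 4.1(b) gives the following fact.

**(I)** For each block, the functions $\varphi\bar\varphi'$ formed from this basis are linearly independent. Their averages are algebraically independent variables, apart from $\langle1\rangle_f=1$ and the averages eliminated by (5.3) and its conjugate.

To control points outside the chart, put $\tilde x_n^b=(x_{n,0},x_n^0,x_n^b)$ and

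$$H=\sum_\pi\prod_{V\in\pi}\Big(t^{-1}\sum_{b\ne0}\prod_{n\in V}\|\tilde x_n^b\|^2\Big),\qquad P=A\prod_n|x_{n,0}|^2-H.$$

Here $\pi$ runs over the partitions of $\{1,\dots,d\}$. The form $H$ is positive at every product vector. Choose the constant $A$ so that the limit function of $P$ is positive.

Apply the Cauchy–Schwarz inequality to each average in a product. The holomorphic and antiholomorphic parts then each define a partition of the modes. Hence, for each fixed $G\in\mathcal G(\Gamma_0)$,

$$|G|\le C(\|y\|^2+H)\tag{5.5}$$

at every product vector, with $C$ independent of $t$.

Let $Q(\gamma)$ be the limit function of $\|y\|^2$. It is positive definite in $\gamma$. Let $\Omega$ be the set of triples $(z,w,\gamma)$, with $z\in Z_0$, that satisfy $Q(\gamma)=P$. Varying the phase of $\gamma$ shows that a limit function vanishes on this ellipsoid if and only if

$$G_1=0\quad\text{and}\quad PG_2+G_0Q=0\qquad\text{for all }\gamma.\tag{5.6}$$

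Let $\mathcal F$ be the space of limit functions of $\mathcal G(\Gamma_0)$ on $\Omega$, and put $k=\dim\mathcal F$.

**LEMMA 5.3.** *There are $k$ points $(z_i,w_i,\gamma_i)\in\Omega$, with distinct $z_i$, at which evaluation is an isomorphism $\mathcal F\to\mathbb R^k$.*

*Proof.* Suppose that fewer than $k$ points have been chosen, and take a nonzero $G\in\mathcal F$ that vanishes at them. For fixed $(w,\gamma)$, the expressions in (5.6) are functions of $z$ in $\mathcal U^{(2)}\otimes\overline{\mathcal U^{(2)}}$. For large $q$ we have $M_0\ge k+(\dim\mathcal U^{(2)})^2$. By Lemma 4.1(b), if (5.6) held for all unused $z$, it would hold for all $z$. So a point with an unused $z$ increases the rank. □

### 5.4. Placing the zeros.

Choose $G^{(1)},\dots,G^{(k)}\in\mathcal G(\Gamma_0)$ whose limit functions are a basis of $\mathcal F$. Put

$$W_u=\|y\|^2-P+\sum_{a=1}^ku_aG^{(a)}.$$

**PROPOSITION 5.4.** *For suitable selector parameters and suitable $u=u(t)\to0$, the form $W=W_u$ is nonnegative for large $t$. Its zeros form $k$ orbits of $\Gamma_0$. On the $i$th orbit, each block tends to a type, the selector tends to $z_i$, the type frequencies tend to $w_i$, and $y$ tends to (5.4) with $\gamma=\gamma_i$.*

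*Proof.* For small $u$, (5.5) gives

$$W_u\ge\tfrac12\|y\|^2+\tfrac12H-A\prod_n|x_{n,0}|^2.$$

So a point with $W_u\le0$ lies in the chart, and there $\|y\|^2\le2A$. Since $\ell^f$ has only simple affine zeros, each block is at distance $O(|\ell(z^b)|)$ from a type. The resulting configuration satisfies

$$|S(z,\nu)|\le A_1\rho,\tag{5.7}$$

because $|y^S|$, $|y^0|$ and $t^{-1}\sum_{b\ne0}|y^b|$ are bounded. The constant $A_1$ depends only on $A$ and on the limiting parameters.

Near such a configuration, use $\eta=(y^0,(y^b)_{b\ne0})$ as coordinates, in the ball

$$|y^0|^2+t^{-1}\sum_{b\ne0}|y^b|^2\le2A+1.$$

Let $N_b=(\partial s)(\partial\ell)^{-1}$, evaluated at the type of block $b$. Then

$$y^S=S(z,\nu)/\rho+N_0y^0+t^{-1}\sum_{b\ne0}N_by^b+\text{error}.\tag{5.8}$$

This error is $O(\rho t^C)$, together with its first two derivatives, where $C$ depends only on $d$. The same holds for the error made by replacing each $z^b$ by its type in the products. By (5.1), $K/(2J)\ge2^q-1$, so these errors tend to zero when $q$ is large.

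Minimizing $\|y\|^2$ subject to the affine part of (5.8) gives $y^b=-N_b^Hy^S$, which is (5.4). In the limit, the minimum equals $Q(\gamma)$, where

$$S(z,\nu)/\rho=\kappa\bar\gamma,\qquad\kappa=\mathbf I+N_0N_0^H+\sum_f\tau_f\langle NN^H\rangle_f.$$

Let $\kappa_i$ be the value of $\kappa$ at $(z_i,w_i)$. Enlarge $A_1$ so that $|\kappa_i\bar\gamma_i|<A_1$ for all $i$. Now fix $\rho=\epsilon_0\rho_B/(8A_1)$.

Apply Lemma 5.2. For the selector type $z_i$, prescribe $S/\rho\to\kappa_i\bar\gamma_i$ and the coordinates $\nu'/B$ that correspond to $w_i$. Since $S\to0$, the remaining coordinates converge to those determined by (5.3). So $\nu_{z_i}$ is a histogram for large $t$, and its frequencies tend to $w_i$.

For every other selector type, prescribe $|S|/\rho\to2A_1$ and uniform limiting frequencies. By (5.2), no histogram other than $\nu_z$ can satisfy (5.7) with selector type $z$. Therefore (5.7) holds exactly for the $k$ pairs $(z_i,\nu_{z_i})$.

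In each of the corresponding balls, $W_u$ is strictly convex for small $u$ and large $t$. Indeed, up to the errors above, it is $\|y\|^2$ plus an affine function plus a quadratic function of relative size $O(|u|)$. Its minimizer is unique, so blocks of the same family and type have the same $y^b$.

The minimization thus involves a fixed number of variables. It converges to a nondegenerate quadratic problem whose solution at $u=0$ is inside the ball. The minimum values $m_i(u)$ converge in $C^1$ near $u=0$, and their limits satisfy

$$m_i(0)=Q(\gamma_i)-P(z_i,w_i)=0,\qquad\frac{\partial m_i}{\partial u_a}(0)=G^{(a)}(z_i,w_i,\gamma_i).$$

This Jacobian matrix is invertible by Lemma 5.3. The inverse function theorem gives $u(t)\to0$ for which all $k$ minimum values are exactly zero. □

## 6. Relations among the Zeros.

We now show that every form vanishing at the zeros of $W$ lies in $\mathbb RW+W\circ\mathfrak g$. We begin with the limit functions. The group $\Gamma$ acts on $\mathfrak g$ by conjugation.

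**PROPOSITION 6.1.** *Consider the expressions in $\mathcal G(\Gamma)$ whose limit functions vanish on $\Omega$ for all types of the marked blocks. They form a space of dimension at most $1+\dim_{\mathbb R}\mathfrak g^\Gamma$.*

*Proof.* We use (5.6) and (I).

*The terms $G_0$ and $G_2$.* By (G1) and Lemma 4.2, no nonzero $c\in\mathbb C^e$ satisfies $\xi_cs_\gamma\in\mathcal R$ for all $\gamma$. Equivalently, the vectors

$$\big(\psi(\xi_{\mathbf e_j}s_\gamma)\big)_{j=1}^e,\qquad\psi\in(\mathcal U/\mathcal R)^*,\quad\gamma\in\mathbb C^J,\tag{6.1}$$

span $\mathbb C^e$.

Consider the averages $\langle\varphi\bar\varphi'\rangle_f$ in which both basis functions lie outside $\mathcal R$. The functions $P$ and $G_0$ do not depend on them. The functions $G_2$ and $Q$ are affine in them, with coefficients that depend only on $\gamma$. For $Q$ these coefficients are not all zero. By (5.6), $G_0/P$ is therefore a constant. At the cost of one dimension, we may assume that the limit functions $G_0$ and $G_2$ both vanish.

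Reduced products are independent by (I), so $G_0$ is formally zero. The coefficients of the averages just considered, together with (6.1), give $C_f=0$. Again by (6.1), the entries of $\bar v$ are linearly independent functions. By (I), their products with their conjugates are independent too. So $G_2$ is formally zero.

*The term $G_1$.* Its limit function is

$$G_1=\gamma\cdot h^S-\sum_{b\text{ single}}\sum_{\mathfrak m}(\xi_{h^b_{\mathfrak m}}s_\gamma)(z^b)\,\mathfrak m-\sum_f\tau_f\sum_{\mathfrak m}\langle\xi_{h^f_{\mathfrak m}}s_\gamma\rangle_f\,\mathfrak m.\tag{6.2}$$

Comparing the coefficients of the basis functions outside $\mathcal R$ gives $\xi_{h_{\mathfrak m}}s_\gamma\in\mathcal R$ for every $h_{\mathfrak m}$ and every $\gamma$. By (G1) and Lemma 4.2, each $h_{\mathfrak m}$ is determined by an affine field $\alpha_{\mathfrak m}$. There are three cases.

- If $\mathfrak m=1$, the field is unrestricted.
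- If $\mathfrak m$ involves two or more modes, the field is zero.
- Otherwise $\mathfrak m=\lambda$ is a coordinate of a single block, or an averaged coordinate, in some mode $n$. The field is then $\varepsilon_{b,\lambda}x_n+\mathrm{const}$ for a single block $b$, and $\varepsilon_{f,\lambda}x_n+\mathrm{const}$ for a family $f$.

In (6.2), a product of $\lambda$ with a top monomial, or with the average of one, can come only from the terms $\varepsilon x_n$. Also $\operatorname{top}(x_n\cdot\partial_{x_n}s_\gamma)=\operatorname{top}s_\gamma$. For single blocks, this gives $\varepsilon_{b,\lambda}=0$.

For the families, it shows that $(\varepsilon_{f,\lambda}\tau_f\operatorname{top}s_\gamma^f)_f$ lies in the span of the top parts of (5.3), for every $\gamma$. By (G2), $\varepsilon_{f,\lambda}$ does not depend on $f$. Finally, (6.2) determines $h^S$ from the other data.

We count the remaining parameters. Let $L_n$ be the number of variables $\lambda$ in mode $n$. In this mode, a single block contributes $p_n^b(L_n+1)$ complex parameters. A family contributes $(p_n^f)^2+p_n^f(L_n+1)$. The common values $\varepsilon_{f,\lambda}$ contribute $L_n$. The total is

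$$(L_n+1)^2+\sum_f(p_n^f)^2-1.$$

As a representation of $\Gamma$, the space $\mathbb C^{I_n}$ consists of $L_n+1$ trivial representations and, for each $f$, of $p_n^f$ copies of the standard representation on the unmarked blocks. The total is therefore $\dim_{\mathbb C}\mathfrak{sl}(I_n,\mathbb C)^\Gamma$. Summing over $n$ proves the proposition. □

*Proof of Theorem 2.3.* Let $\mathcal I$ be the space of forms that vanish at the zeros of $W$. We must show that $\dim\mathcal I=g+1$.

Fix the types of the marked blocks in the limit function of some $G\in\mathcal G(\Gamma)$. The marked factors become constants, and by (5.4) the marked vectors $y^b$ become linear in $y^S$. The resulting function therefore belongs to $\mathcal F$. By Lemma 5.3, it vanishes on $\Omega$ as soon as it vanishes at the $k$ chosen points.

Since the $w_i$ are strictly positive, every choice of marked types occurs in every orbit of zeros for large $t$. By Proposition 5.4, the values of $G$ at these zeros converge to the values of its limit function. The rank of a matrix of fixed size cannot drop under a small perturbation. Proposition 6.1 thus gives, for large $t$,

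$$\dim\mathcal I^\Gamma\le1+\dim\mathfrak g^\Gamma.\tag{6.3}$$

The same argument shows that no nonzero expression of the kind $G_0$ vanishes at all zeros.

A monomial in a form involves at most $2d$ blocks, so it is fixed by a conjugate of $\Gamma$. Hence every irreducible representation of $\Gamma_0$ that occurs in the space of forms has a nonzero $\Gamma$-fixed vector.

In particular, no nonzero Hermitian form in $x_n$ alone vanishes at all zeros. Otherwise a $\Gamma$-invariant one would, and it would be of the kind $G_0$. So the matrices $x_nx_n^H$, taken at the zeros, span all Hermitian matrices of order $I_n$.

Since $W\ge0$, we have $\mathbb RW+W\circ\mathfrak g\subset\mathcal I$. Suppose that $W\circ T=\lambda W$. The flow of $T$ preserves the finite zero set, so at every zero $x_n$ is an eigenvector of $T_n$. By the spanning property, $T_n$ is scalar and hence zero.

Thus $\mathcal I$ contains a $\Gamma_0$-invariant copy of $\mathbb R\oplus\mathfrak g$. By (6.3), the quotient has no nonzero $\Gamma$-fixed vector, so it is zero. Hence $\dim\mathcal I=g+1$, and the atoms of the zeros span $D-g-1$ dimensions. □

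## 7. Conclusion.

We considered complex tensors of any fixed order at least three, with one semi-unitary factor matrix and with large unconstrained dimensions of bounded ratio. When the constrained dimension exceeds $R^*$, the best approximation of a nondecomposable tensor needs at most

$$R^*=\prod_nI_n^2-2\sum_n(I_n^2-1)-1$$

terms, and this number is needed on an open set. Carathéodory's bound thus falls short of being attained on the boundary of the separable cone by exactly one plus the dimension of the group of changes of basis.

For exact decompositions, the maximum is $R^*$ or $R^*+1$. The larger value could occur only for a Gram matrix in the interior of $\mathcal K$. Deciding this last case remains open, as do small formats, formats with unbounded ratios, and the real field.
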